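# Distributional Differential Privacy of Exact M-Estimators with Analytic Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bassily, Groce, Katz and Smith showed that the exact sum of a dataset is private against an adversary who is uncertain about the records. We prove such a guarantee for model fitting. Let the records range over a bounded box, possibly with categorical attributes, and let the loss be real-analytic on a compact parameter set. Then the exact empirical risk minimizer is $(\epsilon,\delta)$-distributionally differentially private once $\mathrm{polylog}(n/\delta)/\epsilon^2$ of the $n$ records are, given the adversary's knowledge, independent with densities bounded below. Nothing is perturbed, rounded or suppressed. We assume no convexity, identifiability or stability, and we allow the usual penalties and constraints. The guarantee extends to any fixed number of adaptively chosen fits.**

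**The constants depend on the model and on the number of fits, and the exponent of the logarithm is linear in the dimension of a record. We show that the dependence on $\epsilon$ is optimal, and that the theorem is false for $C^\infty$ losses and for unbounded parameter sets.**

***Index Terms*—data privacy, noiseless privacy, M-estimation, composition**

## I. Introduction

Imagine that a hospital publishes the coefficients of a logistic regression on its patients, down to the last digit. Its statisticians look at the result, fit a mixture model or a small neural network to the same patients, and publish that too. These releases are deterministic, so they are not differentially private [13]. Yet releases of this kind are routine, and they are widely believed to be harmless when the study is large. Can the belief be justified?

Bassily, Groce, Katz and Smith [5] supplied a definition in which to ask the question. Their *distributional differential privacy* (DDP) lets the adversary's uncertainty about the other records take the place of added noise, and one of their stated aims was to analyze methods already in use. They treated sums, truncated histograms, and discrete estimators that almost never change when a record is removed. They also noted that their composition theorem is less general than one would like.

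Our goal is a privacy theorem for model fitting itself. There are several obstacles:

- *No sufficient statistics:* Even logistic regression is not computed from a fixed finite list of sums. The fit depends on the empirical loss function, and that function typically determines every record.
- *No stability:* With a nonconvex loss, one record can send the minimizer to a distant point. In mixtures and neural networks the Hessian can be singular, and the estimator need not be asymptotically normal [25].
- *Unlimited precision:* Two real-valued outputs can be extremely close and still be perfectly distinguishable.
- *Reuse of randomness:* A second fit must rely on the uncertainty left over from the first, and it may be chosen after seeing the first.

Earlier work on noiseless privacy [6], [9], [12], [15], [19] concerns mainly sums, counts and votes. Work on private optimization [8], [18], [20], [21] treats much richer estimators, but modifies them. We analyze the unmodified estimator.

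### A. Our Contributions

**Privacy of exact estimators.** Consider records with $p$ bounded real attributes and a categorical label. As in the sum theorem of [5], suppose that $k$ of the $n$ records have a *uniform component*: given what the adversary knows, they are independent with densities bounded below. The adversary may know all the others. We show that for every real-analytic loss on a compact parameter set, the exact minimizer is $(\epsilon,\delta)$-DDP when
$$k\ \ge\ C\,\epsilon^{-2}\log^{O(p)}(n/\delta).$$
The constant $C$ depends on the model and on the density bound. Penalties and constraints can be nonsmooth or discontinuous, provided they are lower semicontinuous and given by a formula (Definition 3).

**Adaptive composition.** The same bound holds for the transcript of $T$ exact fits, each chosen as an arbitrary measurable function of the earlier answers, with $C$ depending also on $T$ (Theorem 1). For uniformly analytic sum queries whose answers are randomly rounded, the cost is only polylogarithmic in the number of queries and in the inverse rounding step (Theorem 2).

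**Limits.** The factor $\epsilon^{-2}$ and an exponential dependence on $p$ are necessary. Theorem 1 fails for $C^\infty$ losses and for unbounded parameter sets, and its constant can grow arbitrarily fast with $T$ (Section V). We do not compute that constant. The theorem describes a fixed model as the dataset grows, and it does not certify a particular study of moderate size.

**Techniques.** We first hide the target record by moving the uncertain records so that all moments up to degree $D$ are restored exactly. By analyticity, the empirical loss is then restored up to an error exponentially small in $D$. The main work is to show that so small an error changes the *law* of the exact minimizer very little in total variation. The empirical measures that produce a given sequence of minimizers form a convex set. We use the Kac–Rice formula and a finiteness theorem from real geometry to show that a typical measure is well inside its set. The remaining error then matters in at most $Td$ directions, where $d$ is the number of parameters, and we cancel it exactly in those directions.

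## II. Privacy of Analytic Estimators

### A. Background

Records lie in $\mathcal X=[L]\times[-1,1]^p$, where $p\ge1$. We call the first coordinate the *label*, so that $\mathcal X$ consists of one cube per label. Let $\mu$ be the uniform probability measure on $\mathcal X$.

We write $A\approx_{\epsilon,\delta}B$ if $\Pr[A\in E]\le e^\epsilon\Pr[B\in E]+\delta$ for all events $E$, and likewise with $A$ and $B$ exchanged. The relation is preserved by post-processing and by mixing. For $\epsilon\le1$, a chain of a constant number of such relations gives $\approx_{O(\epsilon),O(\delta)}$.

**Definition 1** ([5, Definition 3])**.** *Let $\Delta$ be a class of joint laws of a dataset $X$ and side information $Z$. A mechanism $F$ is $(\epsilon,\delta,\Delta)$-DDP if a single simulator $\mathsf{Sim}$ satisfies*
$$F(X)\big|_{X_i=x,\,Z=z}\ \approx_{\epsilon,\delta}\ \mathsf{Sim}(X_{-i})\big|_{X_i=x,\,Z=z}$$
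*for every law in $\Delta$, every $i$, and every $(x,z)$ in the support of $(X_i,Z)$.*

Our simulator always inserts a fixed record in place of the missing one and runs $F$.

**Definition 2.** *The class $\Delta_n(k,\eta)$ consists of the laws of $(X,Z)$, with $X\in\mathcal X^n$, for which there is a random variable $\Xi$ with the following properties. The side information $Z$ is a function of $\Xi$. Given $\Xi$, the records are independent, and at least $k+1$ of them have a law that is at least $\eta\mu$.*

The remaining records can be part of $\Xi$, so they can be arbitrarily correlated and known to the adversary. For $L=p=1$ and suitable $k,\eta$, the class contains the priors of [5, Theorems 8 and 9].

### B. The Mechanisms

A function on a compact set is *analytic* if it extends to a real-analytic function on a neighborhood of that set. On $\mathcal X$ we require this separately for each label. A set is *definable* if it belongs to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [10]. This means that it is described by a first-order formula over the reals that uses arithmetic, comparisons, $\exp$, and analytic functions on compact boxes.

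**Definition 3.** *An analytic model consists of a compact semialgebraic set $\Theta\subset\mathbb R^d$, an analytic loss $\ell:\Theta\times\mathcal X\to\mathbb R$, and penalties $R_a:\Theta\to\mathbb R\cup\{+\infty\}$ indexed by real vectors $a$. Each $R_a$ is lower semicontinuous and finite somewhere, and the set $\{(a,\theta,R_a(\theta)):R_a(\theta)<\infty\}$ is definable.*

*The answer to query $a$ on a dataset $x$ is the lexicographically first minimizer of*
$$\sum_{i=1}^n\ell(\theta,x_i)+R_a(\theta).$$
*In a $T$-round analysis, an analyst asks $T$ queries, each a Borel function of the earlier answers and of the analyst's coins. The output is the whole transcript.*

Infinite penalties encode constraints. A constraint that fixes some coordinates of $\theta$ lets the loss in one round depend on earlier answers. Finitely many models can be merged by taking a disjoint union of their parameter sets. With bounded parameters, the definition therefore covers:

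- Averages of analytic functions $h$, through the loss $(\theta-h(x))^2$.
- Logistic, Poisson and analytic nonlinear regression, with ridge, lasso, sparsity or rank penalties of any strength.
- Maximum likelihood for Gaussian mixtures whose covariance eigenvalues are bounded away from zero.
- Global minimizers of squared or cross-entropy loss for a fixed neural architecture with tanh, sigmoid or softplus activations.
- Pipelines of bounded length that select a model, refit it, and report standard errors.

### C. Main Results

In both theorems $c_0$ is an absolute constant, $\epsilon,\delta\in(0,1)$, $\eta\in(0,1]$ and $n>k$.

**Theorem 1** (Privacy of Exact Analytic Estimators)**.** *For every analytic model, every $T$ and every $\eta$, there is a constant $C$ such that every $T$-round analysis is $(\epsilon,\delta,\Delta_n(k,\eta))$-DDP whenever*
$$k\ \ge\ C\,\epsilon^{-2}\log^{c_0p}(n/\delta).$$

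The constant does not depend on the analyst, on the penalties the analyst selects, or on the known records. Thus the adversary may arrange those records so that the fit is nearly degenerate or nearly tied.

For $\varrho>1$, let $E_\varrho\subset\mathbb C$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. For a function $f$ on $\mathcal X$, let $\|f\|_\varrho$ be the supremum of its holomorphic extension to $[L]\times E_\varrho^p$, or $\infty$ if there is no such extension.

**Theorem 2** (Many Queries at High Precision)**.** *Fix $\varrho>1$ and let $\tau\in(0,1]$. An analyst adaptively chooses $T$ functions $h:\mathcal X\to\mathbb R$ with $\|h\|_\varrho\le1$. For each it receives $\sum_ih(x_i)$, rounded at random and without bias to an adjacent multiple of $\tau$. The transcript is $(\epsilon,\delta,\Delta_n(k,\eta))$-DDP whenever*
$$k\ \ge\ C\,\epsilon^{-2}\log^{c_0p}\big(nT/(\tau\delta)\big),$$
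*where $C$ depends only on $p,L,\varrho,\eta$.*

A curator can also supply the uncertainty, and so obtain a worst-case guarantee.

**Corollary 1.** *In the setting of either theorem, let $k$ satisfy the stated bound with $\eta=1$. Append $k$ secret independent samples from $\mu$ to an arbitrary dataset of size $n-k$, and run the analysis unchanged. The result is $(\epsilon,\delta)$-differentially private with respect to replacing one record.*

### D. Relation to Other Work

**Noiseless privacy.** The closest result is the sum theorem of [5], which uses the same assumption on the prior. For a single sum it has a better dependence on $\delta$ than Theorem 1. Aubinais, Gassiat and Piantanida [1] bound the average advantage of membership attacks by $O(n^{-1/2})$ for functions of finitely many empirical means, and they also treat discrete data. Theorem 1 needs no finite sufficient statistic, protects every value of the target record, and allows negligible $\delta$. We know of no earlier noiseless guarantee for general nonconvex estimators.

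**Composition.** The composition theorem of [5] assumes that each mechanism stays private given the real or simulated output of the other. Breutigam and Reischuk [7] obtain composition by subsampling and partitioning the data, and Bai et al. [3] study when Pufferfish mechanisms compose. Our analyst uses the entire dataset in every round. Some limit on the number of fits is to be expected, since sufficiently many M-estimators permit reconstruction [17].

**Objective perturbation.** The classical analyses [8], [18] add a random linear term and require convexity. Neel, Roth and Wu [21] add random examples from a separator set, for Boolean losses. Neel, Roth, Vietri and Wu [20] treat nonconvex losses on discrete parameter sets; on continuous sets they average many perturbed solutions and add noise. A random linear term appears in our proof, but only in a hybrid experiment.

## III. Hiding a Record in the Moments

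We write $C$ and $c$ for positive constants that may change from line to line. In this section they depend only on $p$ and $L$, and on $\varrho$ where it appears.

A function on $\mathcal X$ is *centered* if it has mean zero on each cube. Its $L^2(\mu)$ norm is $\|f\|$. Let $\mathcal P_D$ be the space of centered functions that are, on each cube, polynomials of degree at most $D$ in each variable. For a signed measure $\Lambda$, write $\Lambda(f)=\int f\,d\Lambda$, and let $\|\Lambda\|_1$ be its total variation norm. The counting measure of a list of records $x$ is $\Lambda_x$.

A *block* is a list of $s$ points in each of the $L$ cubes. In a *random block* these points are independent and uniform in their cubes.

**Fact 1.** *For centered $f$ with $\|f\|_\varrho<\infty$, we have $\|f\|_{C^2}\le C\|f\|_\varrho$, and some $f_D\in\mathcal P_D$ satisfies $\|f-f_D\|_\infty\le Ce^{-cD}\|f\|_\varrho$.*

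This is Cauchy's estimate together with Bernstein's approximation theorem [23, Chapter 8], applied in each variable. Centering the approximant at most doubles the error.

### A. Moving the Moments

The following lemma is a transport form of the integration by parts used in central limit theorems in total variation; see, for example, [4].

**Lemma 1.** *There is $Q_D=C(D+1)^{O(p)}$ such that the following holds for $s\ge Q_D\,\epsilon^{-2}\log(2/\delta)$ and a random block $Y$. For every signed measure $w$ with $\|w\|_1\le2$, there are a set $G$ with $\Pr[Y\in G]\ge1-\delta$ and a map $\Phi$ from $G$ to blocks such that*

1. *$\Lambda_{\Phi(Y)}=\Lambda_Y+w$ on $\mathcal P_D$, for all $Y\in G$;*
2. *$\mathbb E[\mathbf 1_G(Y)\,h(\Phi(Y))]\le e^\epsilon\,\mathbb E[h(Y)]$ for all Borel $h\ge0$.*

*Proof.* Here $Q$ denotes various quantities of the form $C(D+1)^{O(p)}$, and $Q_D$ is chosen last. Let $\phi=(\phi_\beta)$ be the orthonormal basis of $\mathcal P_D$ formed by the nonconstant products of Legendre polynomials on the individual cubes. It has at most $Q$ elements, each of $C^2$ norm at most $Q$. For a point $y$ and a block $Y$, put
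$$A(y)=\mathrm{diag}(1-y_j^2)\,\mathrm D\phi(y)^{\top},\qquad M(Y)=\sum_i\phi(Y_i),\qquad \Gamma(Y)=\sum_i\mathrm D\phi(Y_i)A(Y_i).$$
By Legendre's equation, column $\beta$ of $A$ has divergence $-\lambda_\beta\phi_\beta$, where $2\le\lambda_\beta\le Q$. Integration by parts gives $\mathbb E\Gamma=Ls\,\mathrm{diag}(\lambda_\beta)\succeq2sI$. Also $\mathbb EM=0$. Hoeffding's inequality, applied to each entry, shows that the set
$$G=\Big\{Y:\ \|M(Y)\|\le Q\sqrt{s\log(2/\delta)},\ \ \Gamma(Y)\succeq\tfrac32sI\Big\}$$
has probability at least $1-\delta$.

Let $\Phi$ be the time-one map of the flow
$$\dot Y_i=A(Y_i)\,v(Y),\qquad v(Y)=\Gamma(Y)^{-1}w(\phi).$$
The field is tangent to the faces, so the points stay in their cubes. While $\Gamma\succeq sI$, we have $\|v\|\le Q/s$ and $\|\partial v/\partial Y_i\|\le Q/s^2$. Each point then moves at speed at most $Q/s$, so $\Gamma$ changes at rate at most $Q<s/2$. Hence a trajectory that starts in $G$ keeps $\Gamma\succeq sI$ until time one. Along it, $\dot M=\Gamma v=w(\phi)$. This proves the first claim.

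The divergence of the field is
$$-\sum_\beta\lambda_\beta M_\beta v_\beta+\sum_i\mathrm{tr}\Big(A(Y_i)\frac{\partial v}{\partial Y_i}\Big).$$
Along the trajectory its absolute value is at most $Q\sqrt{\log(2/\delta)/s}\le\epsilon$. So $\Phi$ is injective with Jacobian at least $e^{-\epsilon}$, and the second claim follows by a change of variables. □

### B. A Sufficient Condition for Privacy

Lemma 1 reduces privacy to a statement about perturbations that leave the low moments unchanged. It is enough for that statement to hold after a small random shift of the data.

**Definition 4.** *A mechanism $F$ on $\mathcal X^n$ is $(D,s,\delta)$-insensitive if the following holds for each vector of label counts. There is a possibly randomized map $F[\cdot]$ on signed measures, with $F(x)=F[\Lambda_x]$ for datasets $x$ having those counts. There are also a random signed measure $b$ with $\|b\|_1\le1$ and a measurable function $\kappa$ such that:*

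1. *for every $\Lambda$, and every $\nu$ that vanishes on $\mathcal P_D$ and has $\|\nu\|_1\le4n$,*
$$d_{\mathrm{TV}}\big(F[\Lambda+\Lambda_Y],\,F[\Lambda+\nu+\Lambda_Y]\big)\le\kappa(\Lambda),$$
*where the laws are taken over a random block $Y$;*
2. *$\mathbb E_b\,\kappa(\Lambda+b)\le\delta$ whenever $\|\Lambda\|_1\le n$.*

**Lemma 2.** *Let $F$ be $(D,s,\delta)$-insensitive, with $s$ as in Lemma 1 and the constant in $Q_D$ large enough.*

1. *Suppose at least $4Ls$ records are independent samples from $\mu$ and the rest are fixed. Then the outputs before and after replacing one fixed record are $(O(\epsilon),O(\delta))$-indistinguishable.*
2. *$F$ is $(O(\epsilon),O(\delta),\Delta_n(k,\eta))$-DDP for $k\ge8Ls/\eta$.*

*Proof.* Let $x$ be the record to be replaced. We first keep its label fixed. Condition on the labels of the random records. Except with probability $\delta$, each label occurs at least $2s$ times, so we can form two independent random blocks $Y$ and $Y'$. Condition on all remaining records other than $x$, and let $\Lambda_0$ be their counting measure. For an event $E$, set
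$$h(\Lambda)=\Pr\big[F[\Lambda+\Lambda_{Y'}]\in E\big],\qquad P_x=\mathbb E\,h(\Lambda_0+\Lambda_x+\Lambda_Y),\qquad P_*=\mathbb E\,h(\Lambda_0+b+\Lambda_Y).$$

For each value of $b$, apply Lemma 1 with $w=b-\Lambda_x$. For $Y\in G$, the measures $\Lambda_0+\Lambda_x+\Lambda_{\Phi(Y)}$ and $\Lambda_0+b+\Lambda_Y$ differ by a measure $\nu$ as in Definition 4. Therefore
$$P_*\le\delta+\mathbb E\big[\mathbf 1_G\,h(\Lambda_0+\Lambda_x+\Lambda_{\Phi(Y)})\big]+\mathbb E\,\kappa(\Lambda_0+\Lambda_Y+b)\le e^\epsilon P_x+2\delta.$$
Using instead the map for $w=\Lambda_x-b$ gives
$$P_x\le\delta+\mathbb E\big[\mathbf 1_G\,(h+\kappa)(\Lambda_0+b+\Lambda_{\Phi(Y)})\big]\le\delta+e^\epsilon(P_*+\delta).$$
The number $P_*$ depends on $x$ only through its label. So we can replace $x$ by a uniform point of its cube at cost $(O(\epsilon),O(\delta))$.

After this replacement, the output is a randomized function of the count vector $N+e_l$. Here $N$ is the multinomial vector of labels of the random records, and $l$ is the label of $x$. For two labels $l,l'$,
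$$\frac{\Pr[N+e_l=m]}{\Pr[N+e_{l'}=m]}=\frac{m_l}{m_{l'}}.$$
By the Chernoff bound this lies in $[e^{-\epsilon},e^\epsilon]$ except with probability $\delta$, under either law. To pass from $x$ to any $x'$, we thus randomize $x$ within its cube, change the label, and undo the randomization. This proves the first claim.

For the second, condition on $\Xi$ and $X_i$. At least $k$ other records can each be generated by tossing a coin of bias $\eta$ and sampling from $\mu$ on heads. Except with probability $e^{-\eta k/8}\le\delta$, there are at least $4Ls$ heads. Condition on the coins and on all records not sampled from $\mu$. Apply the first claim to $X_i$ and the simulator's fixed record, and average. □

*Proof of Theorem 2.* Given the label counts, $\sum_ih(x_i)$ equals a known constant plus $\Lambda_x(f)$, where $f$ is the centered part of $h$. This defines $F[\Lambda]$. By Fact 1, a measure $\nu$ as in Definition 4 changes each unrounded answer by at most $Cne^{-cD}$. Random roundings of two numbers at distance $t$ are within $t/\tau$ in total variation. Coupling the rounds in turn, we may take $b=0$ and $\kappa=CTne^{-cD}/\tau$. This is at most $\delta$ for $D=\lceil C\log(nT/(\tau\delta))\rceil$. Apply Lemma 2 and rescale $\epsilon$ and $\delta$. □

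Polynomial approximation was used to answer smooth queries with added noise by Wang et al. [24]. The argument above breaks down as $\tau\to0$, and the next section removes the rounding.

## IV. Analysis of Exact Estimators

Fix an analytic model and a number of rounds $T$. Constants may now depend on both. We fix the analyst's coins, which is harmless because all bounds will be uniform over analysts.

Write $\ell(\theta,x)=g_\theta(x)+c_l(\theta)$, where $l$ is the label of $x$ and $g_\theta$ is centered. Fix the label counts $n_l$ and absorb $\sum_ln_lc_l(\theta)$ into the penalty. Treating the $n_l$ as additional real coordinates of $a$, we still have a single definable family of penalties. The objective becomes
$$\Lambda(g_\theta)+R_a(\theta)$$
with $\Lambda=\Lambda_x$. This expression makes sense for every signed measure $\Lambda$, and we let $F[\Lambda]$ be the resulting transcript.

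### A. Tools

**Fact 2** (Tame Geometry)**.**

1. *Every limit point of a bounded subanalytic set is the endpoint $\xi(0)$ of an analytic arc with $\xi(t)$ in the set for small $t>0$ [16].*
2. *A definable family of surjections has a definable family of right inverses. Given a definable family of sets and of functions on them, each set splits into a uniformly bounded number of $C^3$ submanifolds, called cells, on which the functions are $C^3$. The cells again form definable families [10, Section 4].*
3. *In a definable family of $j$-dimensional submanifolds of a fixed ball, the $j$-dimensional volume is uniformly bounded [26, Chapter 5].*

If a manifold carries a measure $\sigma$ with a smooth positive density, then a submersion to Euclidean space induces a measure on each level set by the coarea formula. We call it the *fiber measure*.

**Fact 3** (Kac–Rice Formula; see [2, Chapter 6])**.** *Let $(\mathcal M,\sigma)$ be as above, let $S$ be a $C^3$ submanifold of Euclidean space, and let $\psi:S\times\mathcal M\to\mathbb R$ be $C^3$. Write $\nabla$ for differentiation along $S$. Suppose that for each $u$ the map $\omega\mapsto\nabla\psi(u,\omega)\in T_uS$ is a submersion, and let $\sigma_u$ be the fiber measure on its zero set. Then for Borel $h\ge0$,*
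$$\int_{\mathcal M}\ \sum_{u:\,\nabla\psi(u,\omega)=0}h(u,\omega)\,d\sigma(\omega)=\int_S\int h(u,\omega)\,\big|\det\nabla^2\psi(u,\omega)\big|\,d\sigma_u(\omega)\,du.$$

This follows by applying the area and coarea formulas to the two projections of the manifold $\{\nabla\psi=0\}$.

### B. Short Combinations of Losses

Let $\mathcal L_j$ be the $L^2$ closure of the set of linear combinations of at most $j$ functions $g_\theta$. It is closed under scalar multiplication, and $\mathcal L_i+\mathcal L_j\subseteq\mathcal L_{i+j}$. Choose $\varrho>1$ so that $g_\theta(x)$ extends holomorphically to a neighborhood of $\Theta\times[L]\times\overline{E_\varrho}{}^{\,p}$.

The next lemma says that cancellation among a bounded number of losses cannot produce arbitrarily sharp spikes. It is a form of the Bernstein inequality with parameters of Fefferman and Narasimhan [14]. We include a proof.

**Lemma 3.** *For each $j$ there is $C$ such that $\|f\|_\varrho\le C\|f\|$ for all $f\in\mathcal L_j$.*

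*Proof.* By scaling and Montel's theorem, it suffices to consider $f_\xi=\sum_{i\le j}\lambda_ig_{\theta_i}$ with $\xi=(\lambda,\theta)\in[-1,1]^j\times\Theta^j$. The set
$$\{(\xi,r):\ 0<r<1,\ \ \|f_\xi\|<r\|f_\xi\|_\varrho\}$$
is bounded and subanalytic. If no $C$ works, it has a limit point with $r=0$. Take an analytic arc $(\xi(t),r(t))$ ending there. In the norm $\|\cdot\|_\varrho$, expand $f_{\xi(t)}=t^m(h+O(t))$ with $h\ne0$. A nonzero holomorphic function cannot vanish on all the real cubes, so $\|h\|>0$. Hence $\|f_{\xi(t)}\|/\|f_{\xi(t)}\|_\varrho$ has a positive limit, contradicting $r(t)\to0$. □

Put $\mathcal L=\mathcal L_{4T}$. By Lemma 3 and Fact 1, there is a constant $D_0$ such that the orthogonal projection $\Pi$ onto $\mathcal P_{D_0}$ satisfies $\|f-\Pi f\|\le\|f\|/2$ on $\mathcal L$. Identify $\mathcal P_{D_0}$ with $\mathbb R^q$. Then
$$\|f\|_{C^2}\le C\|\Pi f\|\qquad(f\in\mathcal L).\tag{1}$$
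In particular, $\Pi$ annihilates no nonzero element of $\mathcal L$. Define
$$|\nu|=\sup\{|\nu(f)|:\ f\in\mathcal L,\ \|\Pi f\|\le1\}.$$
The same two results give
$$|\nu|\le C\|\nu\|_1,\qquad\text{and}\qquad|\nu|\le Ce^{-cD}\|\nu\|_1\ \text{ if $\nu$ vanishes on }\mathcal P_D.\tag{2}$$

Call a block *$\zeta$-dense* if every point of every cube is at distance less than $\zeta$ from a point of the block. A function $f\in\mathcal L$ is centered, so $\|f\|\le C\|\nabla f\|_\infty$. Its gradient is $C\|f\|$-Lipschitz by (1). Hence there is a constant $\zeta>0$ such that
$$\sum_i\|\nabla f(Y_i)\|^2\ge c\|\Pi f\|^2\qquad(f\in\mathcal L,\ \ Y\ \zeta\text{-dense}).\tag{3}$$

We use two kinds of families of measures $(\Lambda_\omega)_{\omega\in\Omega}$, each built on an arbitrary fixed measure $\Lambda$:

- *Polynomial families:* $\Lambda+b$ with $b\in\mathbb R^q$. Here the polynomial $b$ stands for the measure $b\,d\mu$, so $b(f)=\langle b,\Pi f\rangle$.
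- *Block families:* $\Lambda+\Lambda_Y$, with $Y$ ranging over the $\zeta$-dense blocks in the open cubes.

In both cases $\Omega$ is an open subset of Euclidean space. By (1) and (3),
$$\omega\mapsto\Lambda_\omega(f)\ \text{ has no critical point, for each nonzero } f\in\mathcal L.\tag{4}$$

Let $V\subseteq\mathcal L$ be a linear subspace and let $\alpha$ be a linear functional on $V$. Choose a basis $(f_j)$ of $V$ whose projections $\Pi f_j$ are orthonormal. By (4), the map $\omega\mapsto(\Lambda_\omega(f_j))_j$ is a submersion. Let $\sigma_{V,\alpha}$ be the fiber measure that Lebesgue measure induces on $\{\omega:\Lambda_\omega|_V=\alpha\}$. It does not depend on the choice of basis.

### C. The Law of the Transcript

We keep track of the linear equations on $\Lambda$ that the answers imply. The *state* before round $t$ is a subspace $V\subseteq\mathcal L_{2t-2}$ together with the functional $\alpha=\Lambda|_V$. Initially $V=\{0\}$.

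**One round.** Let $a$ be the next query, and let $P$ be the orthogonal projection of $\mathbb R^q$ onto $\Pi V$. Let $v_\theta$ be the unique element of $V$ with $\Pi v_\theta=P\Pi g_\theta$, and set
$$u(\theta)=\Pi(g_\theta-v_\theta)=(I-P)\Pi g_\theta.$$
By (1), the function $g_\theta-v_\theta$ is determined by $u=u(\theta)$. Call it $g(u)$. Define
$$B(u)=\min\{\alpha(v_\theta)+R_a(\theta):u(\theta)=u\},\qquad\psi_\Lambda(u)=\Lambda(g(u))+B(u),$$
on the set $\mathcal S$ where $B$ is finite. When $\Lambda|_V=\alpha$, the round amounts to minimizing $\psi_\Lambda$ over $\mathcal S$. If the minimizer $u$ is unique, then the optimal parameters $\theta$ are exactly those attaining the minimum in $B(u)$. The answer is then determined by the state, the query and $u$.

We can write $\alpha(v_\theta)=\langle\bar\alpha,\Pi g_\theta\rangle$ for a vector $\bar\alpha\in\Pi V$, and $\theta\mapsto\Pi g_\theta$ is analytic. So $u(\cdot)$, $B$ and $\mathcal S$ belong to definable families with parameters $(a,P,\bar\alpha)$. *These families do not depend on the analyst.* By Fact 2, $\mathcal S$ splits into at most $C$ cells $S$, on each of which $B$ and a right inverse of $u(\cdot)$ are $C^3$. Each cell has dimension at most $d$, and $g(u)$ is $C^3$ on it.

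For $u$ in a cell $S$, define the next state by
$$V'=V\oplus\mathrm Dg(u)(T_uS),\qquad\alpha'|_V=\alpha,\qquad\alpha'(\mathrm Dg(u)e)=-\mathrm DB(u)e.$$
The sum is direct because $\Pi\,\mathrm Dg(u)e=e$ is orthogonal to $\Pi V$. Each element of $V'$ is a limit of functions of the form $\lambda(g_\theta-g_{\theta'})+v$ with $v\in V$, so $V'\subseteq\mathcal L_{2t}$. Moreover, $\Lambda|_{V'}=\alpha'$ holds exactly when $\Lambda|_V=\alpha$ and $u$ is a critical point of $\psi_\Lambda$ on $S$.

**Histories.** A *history* is a sequence $y=(u_1,\dots,u_T)$ obtained by choosing a point of $\mathcal S$ in each round. It determines a transcript, objectives $\psi_{t,\Lambda}$, and a final state $(V_y,\alpha_y)$. Let $dy$ denote iterated integration over $u_1,\dots,u_T$, using on each cell the volume measure of its own dimension. All these objects are Borel in the history, since the cells are chosen definably in the parameters.

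Let $K_y$ be the set of measures $\Lambda$ such that $\Lambda|_{V_y}=\alpha_y$ and each $u_t$ minimizes $\psi_{t,\Lambda}$. These conditions are affine equations and inequalities in $\Lambda$, so *$K_y$ is convex*. We say that $\Lambda$ *has history $y$* if $\Lambda\in K_y$ and all $T$ minimizers are unique. In that case put
$$W_y(\Lambda)=\prod_{t=1}^T\det\nabla^2\psi_{t,\Lambda}(u_t),$$
with Hessians taken along the cells and empty determinants equal to $1$. Otherwise put $W_y(\Lambda)=0$.

Finally, call $\Lambda$ *$r$-central for $y$* if $\Lambda+b\in K_y$ for every $b\in\mathbb R^q$ with $b\perp\Pi V_y$ and $\|b\|\le r$.

**Lemma 4.**

*(a) In every polynomial or block family, $\Lambda_\omega$ has a history $y(\omega)$ for almost every $\omega$. For Borel $h\ge0$,*
$$\int_\Omega h(y(\omega),\omega)\,d\omega=\iint h(y,\omega)\,W_y(\Lambda_\omega)\,d\sigma_{V_y,\alpha_y}(\omega)\,dy.$$

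*(b) There is a function $\overline W$ with $\int\overline W(y)\,dy\le Cn^{Td}$ such that $W_y(\Lambda)\le\overline W(y)$ whenever $\|\Lambda\|_1\le3n$.*

*(c) If $\Lambda$ is $r$-central for $y$, and $\nu$ vanishes on $V_y$ with $|\nu|<r$, then*
$$W_y(\Lambda+\nu)\ge(1-|\nu|/r)^{Td}\,W_y(\Lambda).$$

*Proof.* (a) Consider one round, with state $(V,\alpha)$, and let $\mathcal M=\{\omega:\Lambda_\omega|_V=\alpha\}$. By (4) and Lagrange multipliers, if $f+V\subseteq\mathcal L$ and $\omega\mapsto\Lambda_\omega(f)$ has a critical point on $\mathcal M$, then $f\in V$.

The functions $g(u)$ are uniformly bounded in $C^2$ by (1). So $\omega\mapsto\min_u\psi_{\Lambda_\omega}(u)$ is locally Lipschitz on $\mathcal M$, and hence differentiable almost everywhere there. Suppose that $u$ and $u'$ are both minimizers at a point of differentiability. Then $\psi_{\Lambda_\omega}(u)$ and $\psi_{\Lambda_\omega}(u')$ have the same differential along $\mathcal M$, so $g(u)-g(u')\in V$. Applying $\Pi$ gives $u-u'\in\Pi V$. Since $u-u'$ is also orthogonal to $\Pi V$, we get $u=u'$.

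Next, $\mathrm Dg(u)e\notin V$ for nonzero $e\in T_uS$. So $\omega\mapsto\nabla\psi_{\Lambda_\omega}(u)$ is a submersion on $\mathcal M$. The fiber measure it induces from $\sigma_{V,\alpha}$ on its zero set is $\sigma_{V',\alpha'}$, because fiber measures can be formed in two stages and $\Pi V'$ is the orthogonal sum of $\Pi V$ and $T_uS$. Apply Fact 3 on each cell, multiplying the integrand by the indicator that $u$ is the unique minimizer. This is the required identity for one round. Applying it to the rounds in turn proves (a).

(b) On a cell $S$ of dimension $j$, let $P_u$ be the orthogonal projection onto $T_uS$, and put
$$\gamma(u)=\big(u,\ P_u,\ \nabla B(u)/n\big).$$
For $e\in\mathbb R^q$ we have
$$\langle\nabla\psi_\Lambda(u),e\rangle=\Lambda\big(\mathrm Dg(u)P_ue\big)+\langle\nabla B(u),e\rangle.\tag{5}$$
The function $\mathrm Dg(u)P_ue-\mathrm Dg(u')P_{u'}e$ lies in $\mathcal L_{2T}+\mathcal L_{2T}\subseteq\mathcal L$, and its image under $\Pi$ is $(P_u-P_{u'})e$. Since $|\Lambda|\le Cn$ by (2), it follows that
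$$\|\nabla\psi_\Lambda(u)-\nabla\psi_\Lambda(u')\|\le Cn\,\|\gamma(u)-\gamma(u')\|.$$
Letting $u'\to u$ gives $\|\nabla^2\psi_\Lambda(u)e\|\le Cn\|\mathrm D\gamma(u)e\|$ for $e\in T_uS$. Therefore
$$|\det\nabla^2\psi_\Lambda(u)|\le(Cn)^j\,\mathrm{Jac}\,\gamma(u).$$

At a critical point, (5) also gives $\|\nabla B(u)\|\le Cn$, so $\gamma(u)$ lies in a fixed ball $\mathcal B$. The round's factor in $W_y(\Lambda)$ is thus at most
$$(Cn)^j\,\mathrm{Jac}\,\gamma(u)\,\mathbf 1[\gamma(u)\in\mathcal B].$$
The integral of this bound over $S$ is $(Cn)^j$ times the volume of $\gamma(S)\cap\mathcal B$. These sets form a definable family, with $n$ as one more parameter, so their volumes are uniformly bounded by Fact 2. Let $\overline W$ be the product of the bounds over the $T$ rounds, and integrate from the last round to the first.

(c) Fix a round $t$ and a point $u$ in its set $\mathcal S$. Let
$$f=g(u)-g(u_t),\qquad\mathrm{gap}_\Lambda(u)=\psi_{t,\Lambda}(u)-\psi_{t,\Lambda}(u_t).$$
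Write $f=v+f^\perp$ with $v\in V_y$ and $\Pi f^\perp\perp\Pi V_y$. Then $f^\perp\in\mathcal L_{2t}+\mathcal L_{2T}\subseteq\mathcal L$. If $\Pi f^\perp\neq0$, centrality with $b=-r\,\Pi f^\perp/\|\Pi f^\perp\|$ gives
$$\mathrm{gap}_\Lambda(u)\ge r\|\Pi f^\perp\|,$$
and this inequality is trivial otherwise. On the other hand, $|\nu(f)|=|\nu(f^\perp)|\le|\nu|\,\|\Pi f^\perp\|$. Hence
$$\mathrm{gap}_{\Lambda+\nu}(u)\ge(1-|\nu|/r)\,\mathrm{gap}_\Lambda(u)\qquad\text{for all }u.$$
So a unique minimizer remains the unique minimizer. Both sides vanish at $u_t$, so the same inequality holds between their Hessians in the semidefinite order. Take determinants and multiply over the rounds. □

Parts (b) and (c) use no lower bound on any Hessian. This is why degenerate models need no special treatment.

### D. Insensitivity of the Transcript

Call a measure *$r$-good* if it has a history and is $r$-central for that history. The next lemma is a quantitative relative of the genericity theorems of semialgebraic optimization [11]. The use of the Kac–Rice formula to describe the law of an optimizer has a precedent in [22].

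**Lemma 5.** *If $\|\Lambda\|_1\le2n$ and $b$ is uniform in the unit ball of $\mathbb R^q$, then*
$$\Pr[\Lambda+b\text{ is not $r$-good}]\le Cn^{Td}\,r.$$

*Proof.* Use the polynomial family. For a history $y$, the fiber measure is Lebesgue measure on an affine subspace with direction $(\Pi V_y)^\perp$. The vectors $b$ in the unit ball with $\Lambda+b\in K_y$ form a convex subset of this subspace. Those for which $\Lambda+b$ is not $r$-central are within distance $r$ of the complement of that convex set in the subspace.

If the subspace is a single point, there are no such vectors. Otherwise their volume is at most $r$ times the surface area of the convex set. That area is at most $C$, since the set lies in a unit ball of dimension at most $q$. As $\|\Lambda+b\|_1\le3n$, Lemma 4(a,b) bounds the probability by $Cr\int\overline W\,dy$. □

**Lemma 6.** *Let $Y$ be a random block with $Ls\le n$, and let $0<r<1$. For all $\Lambda$ and $\nu$,*
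$$d_{\mathrm{TV}}\big(F[\Lambda+\Lambda_Y],F[\Lambda+\nu+\Lambda_Y]\big)\le\Pr[\Lambda+\Lambda_Y\text{ is not $r$-good}]+C\Big(e^{-cs}+nr+\frac{n|\nu|}r\Big).$$

*Proof.* We may assume that $n|\nu|/r$ is below a small constant. Let $\Omega_0$ be the set of $\zeta/2$-dense blocks whose points are all at distance at least $r$ from the faces. Then $\Pr[Y\notin\Omega_0]\le C(e^{-cs}+nr)$.

Fix a history $y$ and a basis $f=(f_j)$ of $V_y$ with orthonormal projections. Put $M(Y)=\sum_if(Y_i)$ and consider the flow
$$\dot Y=-\mathrm DM^\top v,\qquad v=(\mathrm DM\,\mathrm DM^\top)^{-1}\nu(f).$$
On $\zeta$-dense blocks, (3) gives $\mathrm DM\,\mathrm DM^\top\succeq cI$. Together with (1), this shows that $v$ and each $\partial v/\partial Y_i$ have norm at most $C|\nu|$. So each point moves at speed at most $C|\nu|$, and the divergence is at most $Cn|\nu|$ in absolute value. A trajectory from $Y\in\Omega_0$ therefore remains $\zeta$-dense and inside the open cubes until time one. Its endpoint $\tilde Y$ satisfies
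$$M(\tilde Y)=M(Y)-\nu(f).$$

Consequently $\tilde\nu=\nu+\Lambda_{\tilde Y}-\Lambda_Y$ vanishes on $V_y$, and $|\tilde\nu|\le Cn|\nu|$ by (1). If $\Lambda+\Lambda_Y$ is $r$-central for $y$, Lemma 4(c) gives
$$W_y(\Lambda+\nu+\Lambda_{\tilde Y})\ge(1-Cn|\nu|/r)\,W_y(\Lambda+\Lambda_Y).$$

The map $Y\mapsto\tilde Y$ is injective. It sends the fiber of $(V_y,\alpha_y)$ in the block family built on $\Lambda$ into the corresponding fiber in the family built on $\Lambda+\nu$. Because it translates $M$ by a constant, it multiplies fiber measure by its ordinary Jacobian, which is at least $e^{-Cn|\nu|}$.

Change variables on each fiber, and integrate over the histories whose transcript lies in a given event $E$. Lemma 4(a), applied to both families, yields
$$\Pr\big[F[\Lambda+\Lambda_Y]\in E,\ Y\in\Omega_0,\ \Lambda+\Lambda_Y\text{ is $r$-good}\big]\le\Big(1+\frac{Cn|\nu|}r\Big)\Pr\big[F[\Lambda+\nu+\Lambda_Y]\in E\big].$$
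This holds for every $E$, which proves the lemma. □

*Proof of Theorem 1 and Corollary 1.* Choose sufficiently large constants $C_1,C_2,C_3$, in that order, and set
$$r=\frac{\delta}{C_1n^{Td}},\qquad D=\big\lceil C_2\log(n/\delta)\big\rceil,\qquad s=\big\lceil C_3\,Q_D\,\epsilon^{-2}\log(2/\delta)\big\rceil.$$
The hypothesis on $k$, with suitable $C$ and $c_0$, ensures that $n>k\ge8Ls/\eta$. Let $b$ be uniform in the unit ball of $\mathbb R^q$, so that $\|b\|_1\le1$, and let
$$\kappa(\Lambda)=\Pr[\Lambda+\Lambda_Y\text{ is not $r$-good}]+\delta/2.$$

If $\nu$ vanishes on $\mathcal P_D$ and $\|\nu\|_1\le4n$, then $|\nu|\le Cne^{-cD}$ by (2). The last term in Lemma 6 is then at most $\delta/2$, which gives the first condition of Definition 4. For the second, let $\|\Lambda\|_1\le n$. Apply Lemma 5 to $\Lambda+\Lambda_Y$ for each $Y$ and average, obtaining $\mathbb E_b\,\kappa(\Lambda+b)\le\delta$.

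Thus $F$ is $(D,s,\delta)$-insensitive. After rescaling $\epsilon$ and $\delta$ by constants, Theorem 1 follows from the second part of Lemma 2. Corollary 1 follows from the first part, both for these mechanisms and for those of Theorem 2. □

## V. The Role of the Assumptions

In these examples $L=1$, the $n=k+1$ records are independent and uniform, and there is no side information. Since $X_{-1}$ is independent of $X_1$, DDP with *any* simulator implies that the outputs under two values of $X_1$ are $(2\epsilon,(1+e^\epsilon)\delta)$-indistinguishable. Say that a mechanism *fails* if some event has probability $1$ under one value of $X_1$ and at most $1/10$ under another. A mechanism that fails is not $(1/2,1/10)$-DDP. Except in Example 2, we take $p=1$ and compare $X_1=1$ with $X_1=-1$.

**Example 1** (Dependence on $\epsilon$)**.** By Chebyshev's inequality, the sum of the other $k$ records lies in some interval of length $2$ with probability $\Omega(1/\sqrt k)$. A threshold test on the exact average then distinguishes the two values of $X_1$ with advantage $\Omega(1/\sqrt k)$. For $\delta\le\epsilon$, this forces $k=\Omega(\epsilon^{-2})$.

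**Example 2** (Dependence on $p$)**.** Release the average of $h(x)=\prod_{j\le p}(1+x_j)/2$. This function is nonnegative, has mean $2^{-p}$, and takes the values $1$ and $0$ at opposite corners. By Markov's inequality, the event $\sum_ih(x_i)\ge1/2$ shows that the mechanism fails for $k\le2^p/20$.

**Example 3** (Dependence on $T$)**.** Let $N_1,N_2,\dots$ be any positive integers, and consider the entire function
$$h(a,x)=\sum_{t\ge1}t^{-t-N_t}\,a^{t-1}\Big(\frac{1+x}2\Big)^{N_t}.$$
On $\Theta=[0,1]\times[0,2]$, the loss $(\theta_2-h(\theta_1,x))^2$ with the constraint $\theta_1=a$ returns the average of $h(a,\cdot)$. Query $T$ distinct values of $a$ close enough to $0$. A divided difference of the answers then determines $\sum_i((1+x_i)/2)^{N_T}$ to within $1/4$. Each summand has mean $1/(N_T+1)$, so as in Example 2 the analysis fails for $k\le N_T/20$. Hence no function of $T$ bounds the growth of the constant in Theorem 1 for all models. Theorem 2 shows that such attacks rely on extreme precision.

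**Example 4** (Analyticity)**.** On $\Theta=[-1,1]$, let $\ell(\theta,x)=e^{-1/(x-\theta)}$ for $x>\theta$, and $0$ otherwise. This loss is $C^\infty$. With the penalty $a\theta$, where $0<a<1/2$, every minimizer satisfies
$$0\le\max_ix_i-\theta\le1/\log\big(1/(2a)\big).$$
For small enough $a$, the event $\theta\ge1-1/(10k)$ shows failure. So for every $k$ there is a one-round analysis in this model that fails.

**Example 5** (Compactness)**.** Allow $\theta_1$ to be unbounded in the analytic loss $(\theta_2-e^{\theta_1(x-1)})^2$. The constraint $\theta_1=40k$ releases the average of a positive function that equals $1$ at $x=1$, is below $1/4$ at $x=-1$, and has mean at most $1/(80k)$. By Markov's inequality the mechanism fails, for every $k$.
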